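# Sparse Single-Equation Cointegration Modelling at the Optimal Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable selection in a conditional error correction model with $N$ series and $T$ observations, when the orders of integration and the cointegrating rank are unknown. Smeekes and Wijler (2021) prove that their estimator SPECS is sign consistent with $o(T^{1/4})$ relevant stochastic trends, under a minimum signal that grows with the number of relevant variables. We construct a one-pass instrumental variable selector that is sign consistent once the non-zero coefficients exceed a constant multiple of $\sqrt{\log N/T}$, for $N\ge\log T$. The numbers of relevant variables and trends may be linear in $T$ up to logarithmic factors, and $N$ may be exponentially large under sub-Gaussian innovations. No procedure can improve the order of this threshold. Used as an initial estimator, the selector also extends the range in which SPECS is sign consistent. A change of estimator is needed for the full result: we give models in which least squares on the true support returns a wrong sign while the new selector does not.

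*JEL-Codes*: C32, C52, C55

## 1 Introduction

This paper determines how large the coefficients of a high-dimensional single-equation error correction model must be for their signs to be recoverable. Up to a constant, the answer is the same as for a regression with independent observations. This holds for any cointegrating rank, with deterministic trends, and without weak exogeneity.

The problem was posed by Smeekes and Wijler (2021), henceforth SW. Their Single-equation Penalized Error Correction Selector (SPECS) is a weighted lasso applied to a conditional error correction model, and it needs no pre-tests for unit roots. Let $s_\delta$ and $s_\pi$ count the integrated and stationary directions among the $s=s_\delta+s_\pi$ relevant regressors. Let $\gamma_{\min}$ be the smallest absolute non-zero coefficient. Theorem 1 of SW gives sign consistency when
$$s_\delta=o(T^{1/4}),\qquad s_\pi=o(T^{1/2}),\qquad (s_\delta+\sqrt{s_\pi})/\sqrt T=o(\gamma_{\min}),\tag{1}$$
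under high-level conditions on sample eigenvalues and penalty weights. Their feasible weights further require $N=o(\sqrt T)$ and $o(T^{1/4})$ stochastic trends in the entire dataset. They leave larger dimensions open.

For sub-Gaussian innovations and $N\ge\log T$, we replace (1) and the high-level conditions by
$$s\log N\,\log^4T=o(T),\qquad \gamma_{\min}\ge \text{const}\cdot\sqrt{\log N/T}.\tag{2}$$
The second condition is optimal up to its constant, and the first up to the factor $\log^4T$. A version of the result needs only slightly more than four moments. Remark 1 compares our regularity conditions with those of SW.

Several papers have since allowed $N>T$ with integrated regressors. Wijler (2022) and Mei and Shi (2024) prove restricted eigenvalue bounds and consistency of the lasso, the latter for sparsity below $T^{1/4}$. Huang, Ing and Tsay (2025) obtain selection consistency in unit root autoregressions with many stationary predictors. Their signal condition for the predictors is stronger than $\sqrt{s/T}=o(\gamma_{\min})$, and they leave many cointegrated predictors open.

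The closest work is Chen, Liao, Mei and Shi (2026). They show that the lasso can be inconsistent under cointegration, and that the global minimizer of a constrained folded concave criterion coincides asymptotically with oracle least squares. They allow local unit roots and serially correlated errors, which we do not. They require a sparse cointegrating system, whereas we need sparsity of one equation only. Our Theorem 5 shows that no argument based on equivalence with oracle least squares can reach the range (2).

Our construction uses several known ideas. Differences as instruments and long-differenced equations come from the dynamic panel literature (Arellano and Bover, 1995; Hahn, Hausman and Kuersteiner, 2007). Firm thresholding is due to Gao and Bruce (1997) and corresponds to the penalty of Zhang (2010). Ndaoud (2020) analyses iterations with decreasing thresholds in ordinary regression. Reusing one accurate gradient is the device of Johnson and Zhang (2013), applied to fresh samples by Frostig et al. (2015) and combined with thresholding by Li et al. (2016). The least squares bias in Theorem 5 is of the type found by Nickell (1981) and Mikusheva and Sølvsten (2023).

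The paper makes three contributions. First, it proves sign consistency under (2) for an estimator computed in $O(NT)$ operations, together with a matching lower bound. Second, it supplies feasible weights for SPECS when $N\gg T$, and weakens the signal condition of SPECS to $\sqrt{\log N/T}+s\log T/T=o(\gamma_{\min})$. Third, it shows that the last term is necessary for least squares, up to the logarithm.

Section 2 describes the model and Section 3 the estimator. Section 4 contains the results and Section 5 concludes. Appendix A gives the main proofs, Appendix B states bounds for the stochastic trends, and Appendix C contains the remaining proofs.

As for notation, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ is the maximum norm of a vector, and $L$ is the lag operator. We write $a\lesssim b$ if $a/b$ is bounded by a constant depending only on the quantities $K$, $p$ and $\bar q$ defined below. The constants $K_0,K_1,\dots$ are of this kind too. Limits are taken as $T\to\infty$ along an arbitrary sequence of models.

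## 2 The High-Dimensional Error Correction Model

### 2.1 Data Generating Process

We observe $z_t=(y_t,x_t')'\in\mathbb R^N$ for $t=-p,\dots,T$, where
$$z_t=\mu+\tau t+\zeta_t,\qquad \Delta\zeta_t=\Pi\zeta_{t-1}+\sum_{j=1}^p\Phi_j\Delta\zeta_{t-j}+\epsilon_t .\tag{3}$$
The vectors $\mu$ and $\tau$ and the rank $r$ of $\Pi$ are unrestricted.

**Assumption 1.** $(\epsilon_t,\mathcal F_t)_{t\in\mathbb Z}$ is a martingale difference sequence with $\mathbb E(\epsilon_t\epsilon_t'\mid\mathcal F_{t-1})=\Sigma$, and the eigenvalues of $\Sigma$ lie in $[K^{-1},K]$. One of the following holds for all $t$ and all $\mathcal F_{t-1}$-measurable vectors $a$:

- (G) $\mathbb E(e^{a'\epsilon_t}\mid\mathcal F_{t-1})\le e^{K\|a\|^2}$;
- (M) $\mathbb E(|a'\epsilon_t|^{\bar q}\mid\mathcal F_{t-1})\le K\|a\|^{\bar q}$ for a fixed $\bar q>4$.

In case (M), fix any $q\in(4,\bar q)$. The dimension enters our results through
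$$\ell=\log(N\log T)\ \text{ under (G)},\qquad \ell=\log(N\log T)+(NT)^{4/q}/T\ \text{ under (M)}.$$
For $N\ge\log T$, the order of $\ell$ is $\log N$ under (G). The same is true under (M) if $N\le T^{q/4-1}$.

**Assumption 2.** The lag order $p$ is fixed. With $A(z)=(1-z)I-\Pi z-\sum_j\Phi_j(1-z)z^j$, we have $A(z)^{-1}=\sum_{l\ge0}(C+C_l)z^l$, where $\|C\|+\sum_l\|C_l\|\le K$. The process has the Granger representation
$$\zeta_t=C\xi_t+\sum_{l\ge0}C_l\epsilon_{t-l},\qquad \Delta\xi_t=\epsilon_t,\quad \xi_0=0 .$$

**Remark 1.** These conditions and those of SW are not nested. SW state unconditional, coordinatewise moment conditions and use row-sum norms, although their proofs also use bounded spectral norms. They also let $p$ grow. For feasible weights this adds little. If $b$ is a unit cointegrating vector, the bounds above give $p^{-1/2}\sum_{j=1}^pb'\Delta z_{t-j}$ a variance of order at most $1/p$. The eigenvalue condition behind their ridge weights (their Assumption 7) then forces $p$ to be bounded.

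### 2.2 Single-Equation Representation

Partition $\epsilon_t=(\epsilon_{1,t},\epsilon_{2,t}')'$ and $\Sigma$ conformably with $z_t$. Put $\pi_0=\Sigma_{22}^{-1}\sigma_{21}$ and $e_t=(1,-\pi_0')\epsilon_t$, so that $\mathbb E(\epsilon_{2,t}e_t)=0$. Multiplying (3) by $(1,-\pi_0')$ gives
$$\Delta y_t=\gamma'v_t+\mu_0+\tau_0t+e_t,\qquad v_t=(z_{t-1}',\Delta x_t',\Delta z_{t-1}',\dots,\Delta z_{t-p}')'.\tag{4}$$
The dimension of $\gamma$ is $d=N(p+2)-1$.

Let $S$ be the support of $\gamma$, let $s=\max(1,|S|)$, and let $\gamma_{\min}=\min_{j\in S}|\gamma_j|$. Let $S_\delta\subseteq S$ index the relevant lagged levels, and let $C_{S_\delta}$ contain the corresponding rows of $C$. The number of relevant stochastic trends is $s_\delta=\operatorname{rank}C_{S_\delta}$.

**Assumption 3.** $s\,\ell\log^4T=o(T)$.

There is no separate restriction on $s_\delta$, and the other equations of (3) need not be sparse.

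### 2.3 Filters and Bounds on Eigenvalues

Instead of rotating the regressors, we filter the equation. For an integer $m\ge1$ define
$$Y_t=(1-L^m)^2\Delta y_t,\quad X_t=(1-L^m)^2v_t,\quad E_t=(1-L^m)^2e_t,\quad W_t=(1-L^{3m})\Delta v_t .$$
These series are weakly stationary with mean zero, they do not depend on $\mu$ or $\tau$, and $Y_t=\gamma'X_t+E_t$. We use $W_t$ as the instrument. Its correlation with $E_t$ decays geometrically in $m$ (Lemma A.1).

Write $h_t=\Delta v_t-\mathbb E\Delta v_t$ and $\Gamma_j=\mathbb E(h_th_{t-j}')$. As $m$ grows, $\mathbb E(W_tX_t')$ approaches $H=\sum_{j\ge0}\Gamma_j$. Since a long-run covariance matrix is positive semidefinite,
$$H+H'=\Gamma_0+\sum_{j\in\mathbb Z}\Gamma_j\succeq\Gamma_0 .\tag{5}$$
The instrument is therefore strong in every direction, whatever the cointegrating space. This population inequality takes the place of assumptions on sample eigenvalues.

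## 3 The Sequential Error Correction Selector

The estimator has one tuning constant $c\ge2$. Put
$$\kappa=1-c^{-2},\qquad m=\lceil c^2\log T\rceil,\qquad n=\lfloor T/(6m)\rfloor,\qquad \nu=\sqrt{\ell/n}.$$
Divide the dates $1,\dots,6mn$ into $2m+1$ consecutive segments. Segment $m+1$ has length $2mn$, and all others have length $2n$. Let $I_k$ be the second half of segment $k$, and define
$$G_k(g)=\frac1{|I_k|}\sum_{t\in I_k}W_t(Y_t-X_t'g),\qquad \hat H_k=\frac1{|I_k|}\sum_{t\in I_k}W_tX_t' .$$
The firm thresholding map, applied coordinatewise, is
$$\Theta_\lambda(u)=\operatorname{sign}(u)\min\{|u|,\ (|u|-\lambda)_+/\kappa\}.$$
It vanishes for $|u|\le\lambda$ and equals $u$ for $|u|\ge c^2\lambda$. It is $\kappa^{-1}$-Lipschitz and satisfies $|\Theta_\lambda(u)-u|\le\lambda$.

*Step 1.* Set $g_0=0$ and $\lambda_k=\nu(1+m\kappa^{k-1})$. For $k=1,\dots,m$, compute
$$g_k=\Theta_{\lambda_k}\big(g_{k-1}+c^{-1}G_k(g_{k-1})\big).$$

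*Step 2.* Set $f_0=g_m$ and $\lambda=c^2\sqrt{\ell/T}$. For $k=1,\dots,m$, compute
$$f_k=\Theta_\lambda\Big(f_{k-1}+c^{-1}\big[G_{m+1}(g_m)-\hat H_{m+1+k}(f_{k-1}-g_m)\big]\Big).$$

The *sequential selector* is $\hat\gamma=f_m$. It uses no knowledge of $s$, $r$ or $\gamma_{\min}$. The matrices $\hat H_k$ are only multiplied by vectors, so the cost is $O(NT)$.

**Remark 2.** Each $\hat H_k$ acts on a vector determined before its segment begins. This avoids the feedback bias of least squares, but leaves only $n$ observations per iteration. Step 2 removes the resulting loss by evaluating the estimating equation once, on a long segment. The short segments then act only on the small vectors $f_{k-1}-g_m$.

## 4 Theoretical Results

### 4.1 Asymptotic Properties

Our main result is sign consistency.

**Theorem 1.** *Let Assumptions 1–3 hold. There is a constant $c_0$, depending only on $K$, $p$ and $\bar q$, with the following property. If $c\ge c_0$ is fixed and*
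$$\gamma_{\min}\ge2c^4\sqrt{\ell/T},\tag{6}$$
*then $\mathbb P(\operatorname{sign}\hat\gamma=\operatorname{sign}\gamma)\to1$.*

The sequence of models is arbitrary, so the convergence is uniform over models that satisfy the conditions with given $K,p,N,s$. The same estimator attains the parametric rate in each direction.

**Theorem 2.** *Under the conditions of Theorem 1, $\mathbb P(\|\hat\gamma-\gamma\|_\infty\le c^2\sqrt{\ell/T})\to1$. Moreover,*
$$\|\hat\gamma-\gamma\|=O_p\big(\sqrt{s/T}\big),\qquad a'(\hat\gamma-\gamma)=O_p(T^{-1/2})$$
*for every deterministic sequence of unit vectors $a$.*

The Euclidean rate implied by Theorem 2 of SW is $(s_\delta+\sqrt{s_\pi})/\sqrt T$. We thus replace $s_\delta$ by $\sqrt{s_\delta}$.

A standard Fano argument, as in Wainwright (2009), shows that the order in (6) cannot be improved when $\ell$ is of order $\log N$.

**Theorem 3.** *Let $p\ge1$, $N\to\infty$ and $2\le s\le N+1$. Let $0<\vartheta\le\min\{s^{-1/2},\sqrt{\log N/T}\}$. There are $N-1$ Gaussian models with $|S|=s$ and $\gamma_{\min}=\vartheta$ that satisfy Assumptions 1 and 2 with an absolute constant $K$. Every estimator of $\operatorname{sign}\gamma$ errs with probability at least $1/2-o(1)$ under one of them.*

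**Remark 3.** Lemma A.1 gives $|S|\gamma_{\min}^2\le\|\gamma\|^2\lesssim1$. For $\gamma\ne0$, condition (6) therefore already forces $s\ell\lesssim T$, and Assumption 3 adds only the factor $\log^4T$. If $\sqrt{\ell/T}\log^2T=o(\gamma_{\min})$, Assumption 3 holds automatically. Conversely, if $s\log N\ge T$, Theorem 3 applies even with $\vartheta=s^{-1/2}$, which is the largest possible order.

### 4.2 Initial Estimates for SPECS

Let $\delta$ denote the coefficients of $z_{t-1}$ in (4). The SPECS estimator $\hat\gamma^{\mathrm{SP}}$ minimizes
$$\sum_{t=1}^T(\Delta y_t-\gamma'v_t-\mu_0-\tau_0t)^2+\lambda_I\sum_j\omega_j|\gamma_j|+\lambda_G\|\delta\| .$$
We take $\omega_j=1$ if $\hat\gamma_j\ne0$ and $\omega_j=\infty$ otherwise. Under the conditions of Theorem 1, these weights meet the requirements on the weights in Assumption 6 of SW, also when $N\gg T$.

Let $\hat\gamma^{\mathrm{OLS}}$ be least squares on the true support, with a constant and a trend. The next condition rules out trends with vanishing loadings.

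**Assumption 4.** The non-zero singular values of $C_{S_\delta}$ are at least $K^{-1}$.

**Theorem 4.** *Let the conditions of Theorem 1 hold with (G). Let Assumption 4 hold, and let $\lambda_I\sqrt s+\lambda_G=O(\sqrt T)$. Then $\|\hat\gamma^{\mathrm{SP}}-\hat\gamma^{\mathrm{OLS}}\|=O_p(T^{-1/2})$ and*
$$\|\hat\gamma^{\mathrm{SP}}-\gamma\|_\infty=O_p\Big(\sqrt{\frac{\log(2s)}T}+\frac{s\log T}T\Big).$$
*In particular, SPECS is sign consistent if $\sqrt{\ell/T}+s\log T/T=o(\gamma_{\min})$.*

The sequential selector discards the lowest frequencies, and we claim no superconsistency for it. For nowcasting one should refit on the selected variables. By Theorem 1, the least squares refit equals $\hat\gamma^{\mathrm{OLS}}$ with probability tending to one.

### 4.3 Implications for Particular Model Specifications

#### 4.3.1 Many Stochastic Trends

The term $s\log T/T$ in Theorem 4 is sharp up to the logarithm. Fix $\alpha\in(1/2,1)$, and put $s_\delta=\lfloor T^\alpha\rfloor$ and $\vartheta=s_\delta/(4T)$. Let $\beta=s_\delta^{-1/2}(1,\dots,1)'\in\mathbb R^{s_\delta}$. Consider $z_t=(y_t,x_{0,t},\bar x_t')'$ with
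$$y_t=\beta'\bar x_{t-1}+\vartheta x_{0,t-1}+e_t,\qquad x_{0,t}=e_{t-1}+\epsilon_{0,t},\tag{7}$$
where $\bar x_0=0$ and the vectors $(e_t,\epsilon_{0,t},\Delta\bar x_t')'$ are independent $\mathcal N(0,I)$.

**Theorem 5.** *Model (7) satisfies Assumptions 1(G) and 2–4, and it satisfies (6) for large $T$. Hence the sequential selector is sign consistent. However, the oracle least squares estimator of $\vartheta$ satisfies*
$$\hat\vartheta^{\mathrm{OLS}}/\vartheta\overset p\to-1 .$$

The same limit holds for every estimator within $o_p(s_\delta/T)$ of the oracle. This includes SPECS as tuned in Theorem 4, and any procedure that equals the oracle with probability tending to one.

#### 4.3.2 Rates of Convergence

Table 1 compares the sufficient conditions under (G). Polynomial growth of $N$ is assumed in the first row.

**Table 1: Dimensions and signal strength**

| | SW, ridge weights | SPECS, Theorem 4 | Sequential selector |
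|---|---|---|---|
| Admissible $s_\delta=T^\alpha$ | $\alpha<1/4$ | $\alpha<2/3$ | $\alpha<1$ |
| Dataset | $N=o(\sqrt T)$, $N-r=o(T^{1/4})$ | Assumption 3 | Assumption 3 |
| $\gamma_{\min}$ | $\gg(s_\delta+\sqrt{s_\pi})/\sqrt T$ | $\gg\sqrt{\ell/T}+s\log T/T$ | $\ge2c^4\sqrt{\ell/T}$ |

The exponent $2/3$ arises because $\gamma_{\min}\lesssim s^{-1/2}$. The signal condition of SW contains no $\log N$ because it presupposes suitable weights. By Theorem 3, data-based weights cannot deliver sign consistency uniformly below $\sqrt{\log N/T}$. Under (M), Assumption 3 holds for every $q>4$ when $N=O(\sqrt T)$, so it covers the feasible dimensions of SW.

## 5 Conclusion

Unknown unit roots and cointegration do not raise the order of the signal needed for sign recovery in a sparse error correction equation. This remains true when the number of relevant trends is almost the sample size. Least squares can lose this property once that number exceeds $\sqrt T$, and sequential instrumental variable estimation retains it.

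The results are asymptotic, and we have not studied finite-sample performance. The constant $c_0$ depends on $K$ and has not been optimized. A data-driven choice of $c$, removal of the factor $\log^4T$, and extensions to local unit roots or pervasive factors remain open.

## Appendix A Main Proofs

The constants $K_i$ and those implicit in $\lesssim$ never depend on $c$. The symbols $O$ and $o$, and the phrase "for large $T$", may depend on it.

### A.1 Preliminary Lemmas

The lemmas are proved in Appendix C.1. The first collects the population properties.

**Lemma A.1.** *Under Assumptions 1 and 2, there are $\rho\in(0,1)$ and $\phi>0$, depending only on $K$ and $p$, such that:*

1. *$\|\gamma\|\le K_0$ with $K_0\ge1$, and $\|C_l\|\lesssim\rho^l$;*
2. *$H+H'\succeq\Gamma_0\succeq\phi I$ and $\|H\|\lesssim1$;*
3. *$\|\mathbb E(W_tE_t)\|+\|\mathbb E(W_tX_t')-H\|\lesssim\rho^m$.*

From now on $c$ is large enough that $\rho\le\kappa$. Then $\rho^m\le\kappa^m\le1/T$.

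**Lemma A.2.** *Let Assumption 1 hold, and let $a,b$ be $\mathcal F_{t_0}$-measurable with norm at most one. Let $I$ consist of $n_0$ consecutive dates, and let $i,j\ge0$ satisfy $\min I-\max(i,j)>t_0$. Put*
$$\mathcal M=\sum_{t\in I}\big[(a'\epsilon_{t-i})(b'\epsilon_{t-j})-1_{\{i=j\}}a'\Sigma b\big].$$
*Then $\mathbb E\mathcal M^2\lesssim n_0$. For $1\le x\le n_0$ the following hold.*

1. *Under (G), $\log\mathbb Ee^{u\mathcal M}\lesssim n_0u^2$ for $|u|\le1/K_1$, and $\mathbb P(|\mathcal M|>K_1\sqrt{n_0x})\le2e^{-x}$.*
2. *Under (M), for $0<y\le n_0/x$, $\mathbb P(|\mathcal M|>K_1\sqrt{n_0x}+xy)\lesssim e^{-x}+n_0y^{-\bar q/2}$.*

The third lemma bounds the error of one segment in one direction.

**Lemma A.3.** *Let Assumptions 1–3 hold, and let $t_0$ be the last date before segment $k$. Let $a$ be deterministic and $b$ be $\mathcal F_{t_0}$-measurable, both with norm at most one. Let $\chi$ be either $a'G_k(\gamma)$ or $m^{-1}a'(\hat H_k-H)b$. Then, for large $T$ and uniformly in $a$, $b$ and $k$,*
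$$\mathbb E\chi^2\lesssim|I_k|^{-1},\qquad \mathbb P\big(|\chi|>K_2\sqrt{\ell/|I_k|}\big)=o\big(1/(N\log^2T)\big).$$

### A.2 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Put $F=I-c^{-1}H$. By Lemma A.1(2), for large $c$,
$$\|F\|^2\le1-\phi/c+\|H\|^2/c^2\le1-6c^{-2}\le\kappa^6 .$$
Suppose $\|w\|_\infty\le\lambda'$. Then $\Theta_{\lambda'}(\gamma+w)$ is supported on $S$ and is within $2\lambda'$ of $\gamma$ in each coordinate. The Lipschitz property gives, for every $g$,
$$\big\|\Theta_{\lambda'}\big(\gamma+F(g-\gamma)+w\big)-\gamma\big\|\le\kappa^2\|g-\gamma\|+2\sqrt s\,\lambda'.\tag{A.1}$$
Put $\bar r=3c^2\sqrt s\,\nu$. By Assumption 3,
$$m^{3/2}\bar r=O\big(\sqrt{s\ell m^4/T}\big)\to0.\tag{A.2}$$

*The good event.* Let $P$ be the coordinate projection on $S$. Let $\mathcal A$ be the set of rows of the matrices $(FP)^i$ for $0\le i<m$. This set is deterministic, contains the coordinate vectors, and has at most $dm$ elements.

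Define $b_k=g_{k-1}-\gamma$ for $k\le m+1$, and $b_{m+1+k}=f_{k-1}-g_m$ for $1\le k\le m$. Each $b_k$ is determined before segment $k$. Let $\mathcal E$ be the event that, for all $a\in\mathcal A$ and all $k$,
$$|a'G_k(\gamma)|\le K_2\|a\|\sqrt{\ell/|I_k|},\qquad |a'(\hat H_k-H)b_k|\le K_2m\|a\|\|b_k\|\sqrt{\ell/|I_k|}.$$
These are $O(N\log^2T)$ inequalities. Lemma A.3, applied to the normalized vectors, gives $\mathbb P(\mathcal E)\to1$. The rest of the argument is deterministic, on $\mathcal E$ and for large $T$.

*Step 1.* We show by induction that
$$\|g_k-\gamma\|\le K_0\kappa^k+2c^2\sqrt s\,\nu .$$
This holds for $k=0$. The argument of $\Theta_{\lambda_k}$ is $\gamma+F(g_{k-1}-\gamma)+w$, where $w=c^{-1}[G_k(\gamma)-(\hat H_k-H)b_k]$. By the induction hypothesis and (A.2),
$$\|w\|_\infty\le c^{-1}K_2\nu(2+K_0m\kappa^{k-1})\le\lambda_k$$
if $c\ge2K_0K_2$. Hence (A.1) gives
$$\|g_k-\gamma\|\le(K_0\kappa^2+2m\sqrt s\,\nu)\kappa^{k-1}+(2\kappa^2c^2+2)\sqrt s\,\nu .$$
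The first bracket is at most $K_0\kappa$ by (A.2), and the second is at most $2c^2$. This closes the induction. Since $\kappa^m\le1/T$, we obtain $\|g_m-\gamma\|\le\bar r$.

*Step 2.* We can write $f_k=\Theta_\lambda(\gamma+F(f_{k-1}-\gamma)+w_k)$, where
$$w_k=c^{-1}\big[G_{m+1}(\gamma)-(\hat H_{m+1}-H)b_{m+1}-(\hat H_{m+1+k}-H)b_{m+1+k}\big].\tag{A.3}$$
Suppose $\|f_{k-1}-\gamma\|\le\bar r$, which is true for $k=1$. Since $mn/T\to1/6$, (A.2) gives, for $a\in\mathcal A$,
$$|a'w_k|\le\frac{K_2\|a\|}c\sqrt{\frac\ell{mn}}\big(1+m\bar r+2m^{3/2}\bar r\big)\le\frac{3K_2\|a\|}c\sqrt{\frac\ell T}.\tag{A.4}$$
In particular $\|w_k\|_\infty\le\lambda$. By (A.1), $\|f_k-\gamma\|\le\kappa^2\bar r+2\sqrt s\,\lambda$, and this is at most $\bar r$ because $\lambda/\nu\to0$. By induction, (A.4) holds for every $k\le m$.

*Comparison with a linear recursion.* Let $u_0=0$ and $u_k=FPu_{k-1}+w_k$, so that
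$$u_k=\sum_{i=0}^{k-1}(FP)^iw_{k-i}.\tag{A.5}$$
The rows of $(FP)^i$ belong to $\mathcal A$ and have norm at most $\kappa^i$. Since $\sum_i\kappa^i=c^2$, (A.4) yields
$$\|u_k\|_\infty\le3cK_2\sqrt{\ell/T}\le\lambda/2$$
if $c\ge6K_2$. Condition (6) reads $\gamma_{\min}\ge2c^2\lambda$. It implies
$$\Theta_\lambda(\gamma+u)=\gamma+Pu\quad\text{whenever }\|u\|_\infty\le\lambda.\tag{A.6}$$

Put $\eta_k=f_k-\gamma-Pu_k$. Then $f_k=\Theta_\lambda(\gamma+u_k+F\eta_{k-1})$, while $\gamma+Pu_k=\Theta_\lambda(\gamma+u_k)$. Therefore $\|\eta_k\|\le\kappa^2\|\eta_{k-1}\|$, and
$$\|F\eta_{m-1}\|\le\kappa^{2m}\bar r\le T^{-2}\le\lambda/2 .$$
So (A.6) applies to the last iteration itself:
$$\hat\gamma-\gamma=P(u_m+F\eta_{m-1}).\tag{A.7}$$
The right side is supported on $S$ and has maximum norm at most $\lambda<\gamma_{\min}$. This proves the theorem. ∎

**Proof of Theorem 2.** The first claim follows from (A.7).

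Let $a$ be any deterministic unit vector. On $\mathcal E$, the vectors $b_{m+1}$ and $b_{m+1+k}$ have norm at most $2\bar r$. Apply the moment bound of Lemma A.3 to the three terms of (A.3), with these vectors normalized. By (A.2),
$$\big(\mathbb E[(a'w_k)^21_{\mathcal E}]\big)^{1/2}\lesssim(mn)^{-1/2}\big(1+m\bar r+m^{3/2}\bar r\big)\lesssim T^{-1/2}.$$
Now (A.5), (A.7) and Minkowski's inequality give $\mathbb E[(a'(\hat\gamma-\gamma))^21_{\mathcal E}]=O(1/T)$, uniformly in $a$. Summing over the coordinates in $S$ gives $\mathbb E[\|\hat\gamma-\gamma\|^21_{\mathcal E}]=O(s/T)$. Markov's inequality completes the proof. ∎

## Appendix B Bounds for the Stochastic Trends

This appendix is needed only for Theorems 4 and 5. Let $J$ be a deterministic $N\times s_\delta$ matrix with orthonormal columns. Let $Z$ and $D$ have rows $\xi_{t-1}'J$ and $(1,t)$, for $t=1,\dots,T$. Put $M=I-D(D'D)^{-1}D'$, and let $Q$ be the orthogonal projection on the columns of $(Z,D)$. For $f\in\mathbb R^T$, write $\Delta f=(f_t-f_{t-1})_{t=2}^T$. Put $\bar s=s+\log T$.

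**Lemma B.1.** *Let Assumptions 1(G) and 3 hold. Let $U$ have at most $s+1$ columns and rows $(\sum_l\Lambda_l\epsilon_{t-l})'$, where the $\Lambda_l$ are deterministic and $\|\Lambda_l\|\lesssim\rho^l$.*

1. *For deterministic unit vectors $a,b$ and $1\le x\le T$, $|a'(U'U-\mathbb EU'U)b|\lesssim\sqrt{Tx}$ with probability at least $1-2e^{-x}$. Moreover, $\|U'U-\mathbb EU'U\|=O_p(\sqrt{\bar sT})$.*
2. *With probability tending to one, $\|MZb\|\gtrsim T\bar s^{-1/2}\|b\|$ for all $b$.*
3. *With probability tending to one, $\|\Delta f\|\lesssim\sqrt{\bar s/T}\,\|f\|$ for all $f$ in the range of $Q$.*
4. *$\|QU\|^2=O_p(\bar s\log T)$.*

Part 2 is a counterpart of Theorem B.2 of SW, which treats Gaussian innovations and $s_\delta=o(\sqrt T)$.

## Appendix C Additional Proofs

### C.1 Proofs of Lemmas

**Proof of Lemma A.1.** (1) Write $A(z)=I-\sum_{i=1}^{p+1}A_iz^i$ and $R_l=C+C_l$, so that $R_0=I$ and $\|R_l\|\le K$. The recursion $A_i=R_i-\sum_{j<i}A_jR_{i-j}$ gives $\|A_i\|\lesssim1$. Hence $\Pi=-A(1)$ and $\Phi_j=-\sum_{i>j}A_i$ are bounded. Since $\|\pi_0\|\le K^2$, so is $\gamma$.

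For the decay we use the classical fact that a summable semigroup decays geometrically (cf. Datko, 1970). Let $A_*$ be the companion matrix. For $l\ge2(p+1)$, block $(i,j)$ of $A_*^l$ equals $\sum_{k=0}^{p+1-j}R_{l-i-k}A_{j+k}$. Thus $A_*^l$ has a limit $A_\infty$, and the matrices $B_l=A_*^l-A_\infty$ satisfy $\sum_l\|B_l\|\lesssim1$.

From $A_*A_\infty=A_\infty A_*=A_\infty=A_\infty^2$ we get $B_{l+k}=B_lB_k$. By summability, $\|B_{l_0}\|\le1/2$ for some $1\le l_0\lesssim1$. Hence $\|B_l\|\lesssim2^{-l/l_0}$. Finally, $C_l$ is the upper left block of $B_l$.

(2) By part 1, $h_t=\sum_l\Xi_l\epsilon_{t-l}$ with $\|\Xi_l\|\lesssim\rho^l$. Therefore $\|\Gamma_j\|\lesssim\rho^{|j|}$ and $\|H\|\lesssim1$.

Stack $\Delta\zeta_t,\dots,\Delta\zeta_{t-p-1}$. This vector is a linear function of $\epsilon_t,\dots,\epsilon_{t-p-1}$ plus an uncorrelated function of earlier innovations. The first function is block triangular, with identity diagonal and bounded blocks, so it has a bounded inverse. The covariance matrix of the stack is thus bounded below.

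Delete the first coordinate of the stack. The remaining vector has dimension $d$, and $h_t$ is obtained from it by taking differences. This map is inverted by sums of at most $p+2$ terms, so its inverse is bounded. Hence $\Gamma_0\succeq\phi I$, and (5) applies.

(3) We have $W_t=h_t-h_{t-3m}$ and $X_t=\sum_{i=0}^{m-1}(h_{t-i}-h_{t-m-i})$. Therefore
$$\mathbb E(W_tX_t')=\sum_{i=0}^{m-1}\big(\Gamma_i-\Gamma_{m+i}-\Gamma_{i-3m}+\Gamma_{i-2m}\big),$$
which is within a constant multiple of $\rho^m$ of $H$.

The vector $h_t$ contains $\epsilon_t$ only through $\epsilon_{2,t}$, so $\mathbb E(h_te_t)=0$. Also $\mathbb E(h_{t-3m}E_t)=0$, by the martingale property. What remains of $\mathbb E(W_tE_t)$ is $-2\mathbb E(h_te_{t-m})+\mathbb E(h_te_{t-2m})$, whose norm is $\lesssim\rho^m$. ∎

**Proof of Lemma A.2.** By symmetry, let $i\le j$. The summands $D_t$ of $\mathcal M$ are martingale differences with respect to $\mathcal F_{t-i}$, and $\mathbb ED_t^2\lesssim1$. This gives the moment bound. Put $\mathcal V=\sum_{t\in I}(b'\epsilon_{t-j})^2$.

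(1) If $i=j$, then $D_t$ is a centred product of conditionally sub-Gaussian variables. It is conditionally sub-exponential, so its conditional log moment generating function is $\lesssim u^2$ for small $|u|$. Iterating proves the bound for $\mathcal M$.

If $i<j$, iterating (G) gives $\mathbb E\exp(2u\mathcal M-4Ku^2\mathcal V)\le1$. By Cauchy–Schwarz, $\mathbb Ee^{u\mathcal M}\le(\mathbb Ee^{4Ku^2\mathcal V})^{1/2}$. The case of equal lags, applied to $\mathcal V$, bounds the logarithm of this by a multiple of $n_0u^2$. The tail bound follows from Chernoff's inequality.

(2) We use Freedman's inequality (Freedman, 1975; Fan, Grama and Liu, 2012) in the following form. For supermartingale differences $\bar D_t\le y$,
$$\mathbb P\Big(\sum\bar D_t\ge\sqrt{2vx}+xy,\ \ \sum\mathbb E(\bar D_t^2\mid\text{past})\le v\Big)\le e^{-x}.$$
Apply it to $\bar D_t=D_t1_{\{D_t\le y\}}$, and likewise with $-D_t$ in place of $D_t$. Since $\mathbb E|D_t|^{\bar q/2}\lesssim1$, truncation changes some term with probability $\lesssim n_0y^{-\bar q/2}$.

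If $i=j$, the conditional variances are bounded, so we may take $v\lesssim n_0$. If $i<j$, they sum to at most $K\mathcal V$. By the case of equal lags, $\mathcal V\lesssim n_0$ except with probability $\lesssim e^{-x}+n_0y^{-\bar q/2}$. ∎

**Proof of Lemma A.3.** Write $n_0=|I_k|$ and $a'W_t=\sum_i\alpha_i'\epsilon_{t-i}$. Write the second factor, $E_t$ or $m^{-1}X_t'b$, as $\sum_j\beta_j'\epsilon_{t-j}$. The coefficients are $\mathcal F_{t_0}$-measurable. The expressions for $W_t$ and $X_t$ in the proof of Lemma A.1 provide deterministic numbers $\theta_j\ge\max(\|\alpha_j\|,\|\beta_j\|)$ with
$$\sum_j\theta_j\lesssim1,\qquad \sum_{j>l}\theta_j\lesssim\rho^{l-3m}\quad(l\ge3m).$$
Expanding the product gives
$$\chi=\chi_0+n_0^{-1}\sum_{i,j}\theta_i\theta_j\mathcal M_{ij}.$$
Here $\mathcal M_{ij}$ is the sum in Lemma A.2 with vectors $\alpha_i/\theta_i$ and $\beta_j/\theta_j$. The term $\chi_0$ is $a'\mathbb E(W_tE_t)$ or $m^{-1}a'(\mathbb E(W_tX_t')-H)b$. By Lemma A.1(3), $|\chi_0|\lesssim1/T$.

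Let $\bar l=3m+\lceil c^2\log(N^2T)\rceil$. By Assumption 3, $\bar l\le n$ and $5\ell\le n$ for large $T$. For all $i,j$ we have
$$|\mathcal M_{ij}|\le\sum_{t\in I_k}\big(\|\epsilon_{t-i}\|\|\epsilon_{t-j}\|+K\big),$$
and $\mathbb E\|\epsilon_t\|^4\lesssim N^2$. The terms with $\max(i,j)>\bar l$ therefore contribute to $\chi$ a variable with $L^2$ norm $\lesssim N\rho^{\bar l-3m}\le(NT)^{-1}$. It exceeds $T^{-1/2}$ in absolute value with probability $\lesssim(N^2T)^{-1}$.

For $i,j\le\bar l$, Lemma A.2 applies, because $\min I_k-t_0>n\ge\bar l$. Minkowski's inequality gives the moment bound.

For the tail bound, take $x=5\log(N\log T)\le5\ell$ and, under (M), $y=\sqrt{n_0\ell}/x$. By a union bound, all these $|\mathcal M_{ij}|$ are $\lesssim\sqrt{n_0\ell}$, except with probability
$$\lesssim\bar l^2e^{-x}+\bar l^2Ty^{-\bar q/2},$$
where the second term is absent under (G). Since $\bar l=O(\log(NT))$, the first term is $O((N\log T)^{-3})$. Under (M), $n_0\ell\ge(NT)^{4/q}n/T$. The second term is thus at most $N^{-1}(NT)^{1-\bar q/q}$ times a power of $\log(NT)$. Both terms are $o(1/(N\log^2T))$. ∎

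**Proof of Lemma B.1.** We use standard net bounds (Vershynin, 2012, Lemmas 5.2–5.4). The unit sphere of $\mathbb R^j$ has a net of size $9^j$ on which $\|B\|\le2\max|a'Ba|$ for symmetric $B$. It also has a net of size $5^j$ on which $\|B\|\le2\max\|Ba\|$ for every $B$.

(1) The bilinear form is a combination of the martingales of Lemma A.2, with non-negative weights of bounded sum. By Jensen's inequality it inherits their bound on the moment generating function, and hence their tail bound. For the spectral norm, use a net and $x=3\bar s$.

(2) Let $w=\lfloor T/(K_3\bar s)\rfloor$ and $\bar\epsilon_t=(2w)^{-1/2}(1-L^w)^2\xi_t$. This is a normalized signed sum of $2w$ consecutive innovations. Along each residue class modulo $2w$, it satisfies Assumption 1(G) with the same $\Sigma$ and $K$. Each class contains at least $K_3\bar s/4$ of the dates $2w,\dots,T-1$.

Apply Lemma A.2(1) with a net and $x=3\bar s$, and take $K_3$ large. In each class, the sample second moment matrix of $J'\bar\epsilon_t$ is at least $(2K)^{-1}I$, except with probability $2T^{-3}$. There are at most $T$ classes. The filter $(1-L^w)^2$ removes linear trends and has norm at most 4. Hence
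$$16\|MZb\|^2\ge\|(1-L^w)^2Zb\|^2\ge K^{-1}w(T-2w)\|b\|^2\gtrsim T^2\|b\|^2/\bar s .$$

(3) By part 1, $\|\Delta Zb\|\lesssim\sqrt T\|b\|$ for all $b$, with probability tending to one. The first row of $Z$ is zero, so also $\|Z\|\lesssim T^{3/2}$. Every linear trend $g$ satisfies $\|\Delta g\|\lesssim\|g\|/T$.

Write $f=Zb+D\alpha$. Since $Mf=MZb$, part 2 gives
$$\|b\|\lesssim\sqrt{\bar s}\,\|f\|/T,\qquad \|D\alpha\|\le\|f\|+\|Zb\|\lesssim\sqrt{\bar sT}\,\|f\|.\tag{C.1}$$
Thus $\|\Delta f\|\lesssim\sqrt T\|b\|+\|D\alpha\|/T\lesssim\sqrt{\bar s/T}\,\|f\|$.

(4) Write $U=\sum_lU_l$, where $U_l$ has rows $(\Lambda_l\epsilon_{t-l})'$. We have $\mathbb E\|U_l\|\lesssim\sqrt{sT}\rho^l$. The lags beyond $l_1=\lceil\log T/|\log\rho|\rceil$ thus contribute $O_p(1)$.

Fix $l\le l_1$ and a vector $a$ in a net of size at most $5^{s+1}$. Put $\chi_t=\rho^{-l}a'\Lambda_l\epsilon_t$, which is conditionally sub-Gaussian with a bounded constant. We work on the event of part 3. For $f$ in the range of $Q$,
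$$\sum_{t=1}^Tf_t\chi_{t-l}=\sum_{t=1}^{T-l}f_t\chi_t+\sum_{t=1}^{T-l}(f_{t+l}-f_t)\chi_t+\sum_{t=1}^lf_t\chi_{t-l}.\tag{C.2}$$
By Lemma A.2(1), except with probability $\lesssim e^{-2\bar s}$, we have $\sum_{t=1}^T\chi_t^2\lesssim T$ and $\sum_{t=1-l}^0\chi_t^2\lesssim l+\bar s$. For the second bound, extend the sum to $l+\lceil2\bar s\rceil$ terms. By Cauchy–Schwarz and part 3, the last two sums in (C.2) are $\lesssim(1+l)\sqrt{\bar s}\,\|f\|$ in absolute value.

For the first sum, let $\psi_t=(\xi_{t-1}'J,1,t)'$, which is predictable, and let $\Omega_j=T^{-1}I+\sum_{t=1}^j\psi_t\psi_t'$. Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011) applies to predictable regressors and conditionally sub-Gaussian noise. It states that, with probability at least $1-e^{-x}$, for all $j$,
$$\Big\|\Omega_j^{-1/2}\sum_{t=1}^j\psi_t\chi_t\Big\|^2\lesssim\log\frac{\det\Omega_j}{\det\Omega_0}+x .$$
Take $x=2\bar s$. Since $\|Z\|\lesssim T^{3/2}$, the right side is $\lesssim\bar s\log T$ for $j\le T$.

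Write $f_t=\psi_t'\theta$ with $\theta=(b',\alpha')'$. By (C.1) and $\lambda_{\min}(D'D)\gtrsim T$, we have $\|\theta\|^2\lesssim T\|f\|^2$. Hence $\theta'\Omega_{T-l}\theta\lesssim\|f\|^2$, and the first sum in (C.2) is $\lesssim\sqrt{\bar s\log T}\,\|f\|$.

The union bound over $l$ and $a$ costs $(l_1+1)5^{s+1}e^{-2\bar s}\to0$. Therefore $\|QU_l\|\lesssim\rho^l(1+l)\sqrt{\bar s\log T}$ for all $l\le l_1$. Summing over $l$ proves the claim. ∎

### C.2 Proofs of Theorems 3, 4 and 5

**Proof of Theorem 3.** Let $x_t$ be a standard Gaussian random walk in $\mathbb R^{N-1}$, and let $e_t$ be independent standard Gaussian noise. Let $\beta$ have $s-2$ entries equal to $\vartheta$ and all others zero. For $j=1,\dots,N-1$, model $j$ is
$$\Delta y_t=-y_{t-1}+\beta'x_{t-1}+\vartheta\Delta x_{j,t-1}+e_t .$$
Here $\Sigma=I$, $\|C\|\le\sqrt2$, $\|C_0\|\le\sqrt2$, $\|C_1\|=\vartheta$, and $C_l=0$ for $l\ge2$. So Assumptions 1 and 2 hold. The supports are distinct and have size $s$.

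Compare model $j$ with the model that omits the term $\vartheta\Delta x_{j,t-1}$. Even if the whole path of $x_t$ is revealed, the Kullback–Leibler divergence is $(T+p+1)\vartheta^2/2$. By Fano's inequality, the error probability averaged over $j$ is at least
$$1-\frac{(T+p+1)\vartheta^2/2+\log2}{\log(N-1)}\ge\frac12-o(1).\qquad∎$$

**Proof of Theorem 4.** By Theorem 1, we may assume that the weights are finite exactly on $S$. The claim is trivial if $S$ is empty.

Let $V$ have rows $v_{S,t}'$. Up to a linear trend, $v_{S,t}=\bar C\xi_{t-1}+\tilde v_t$, where $\bar C=(C_{S_\delta}',0)'$. The process $\tilde v_t$ is linear with geometrically decaying coefficients, and $\mathbb E(\tilde v_te_t)=0$. Let $\tilde V$ have rows $\tilde v_t'$, and put $\tilde\Gamma=\mathbb E(\tilde v_t\tilde v_t')$.

Let the columns of $J$ span the row space of $\bar C$. Put $R=\sqrt{\bar s\log T}$, so that $R=o(\sqrt T)$. Lemma B.1 with $U=(\tilde V,e)$ gives
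$$\|Q\tilde V\|+\|Qe\|=O_p(R),\qquad \|\tilde V'e\|+\|\tilde V'\tilde V-T\tilde\Gamma\|=O_p(\sqrt{\bar sT}).\tag{C.3}$$

*A lower bound on the design.* Decompose $b\in\mathbb R^s$ orthogonally as $b_1+b_2$, with $b_1\in\ker\bar C'$ and $b_2$ in the range of $\bar C$. Since $\Delta(b_1'\tilde v_t)=b_1'h_{S,t}$, Lemma A.1(2) gives $b_1'\tilde\Gamma b_1\ge\phi\|b_1\|^2/4$. By Assumption 4, $\|J'\bar C'b_2\|\ge\|b_2\|/K$. Furthermore,
$$QMVb=MZJ'\bar C'b_2+MQ\tilde Vb,\qquad (I-Q)MVb=(I-Q)\tilde Vb .$$
By Lemma B.1(2) and (C.3), these identities give, uniformly in $b$,
$$\|MVb\|\ge K_4^{-1}T\bar s^{-1/2}\|b_2\|-o_p(\sqrt T)\|b\|,$$
$$\|MVb\|\ge K_4^{-1}\sqrt T\|b_1\|-K_4\sqrt T\|b_2\|-o_p(\sqrt T)\|b\|.$$
Add the two bounds and use $\bar s=o(T)$. With probability tending to one, for all $b$,
$$\|MVb\|\gtrsim\sqrt T\|b\|+T\bar s^{-1/2}\|b_2\|.\tag{C.4}$$

*The oracle error.* Now let $b=\hat\gamma_S^{\mathrm{OLS}}-\gamma_S$. The normal equations, (C.3) and (C.4) give
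$$\|MVb\|^2=e'QMVb+e'(I-Q)\tilde Vb=O_p(R)\|MVb\|.$$
Hence $\|MVb\|=O_p(R)$, $\|b\|=O_p(R/\sqrt T)$ and $\|b_2\|=O_p(R^2/T)$.

For $a\in\ker\bar C'$, the normal equations read
$$0=a'\tilde V'(I-Q)(e-\tilde Vb)+a'\tilde V'QM(e-Vb).$$
Every term containing $Q$ is $O_p(R^2)\|a\|$. So are $a'(\tilde V'\tilde V-T\tilde\Gamma)b$ and $Ta'\tilde\Gamma b_2$. Thus, uniformly in $a$,
$$Ta'\tilde\Gamma b_1=a'\tilde V'e+O_p(R^2)\|a\|.$$
On $\ker\bar C'$, the quadratic form $\tilde\Gamma$ is bounded below by $\phi/4$. For each coordinate $j$ there is therefore a deterministic $a_j\in\ker\bar C'$ with $\|a_j\|\le4/\phi$ and $a_j'\tilde\Gamma u=u_j$ for all $u\in\ker\bar C'$. By Lemma B.1(1) and a union bound, $\max_j|a_j'\tilde V'e|=O_p(\sqrt{T\log(2s)})$. Therefore
$$\|b\|_\infty=O_p\big(\sqrt{\log(2s)/T}+R^2/T\big).$$
This is the stated rate, since $\log^2T/T=o(T^{-1/2})$.

*The penalty.* Let $\eta=\hat\gamma_S^{\mathrm{SP}}-\hat\gamma_S^{\mathrm{OLS}}$. The subgradient of the penalty has norm at most $\lambda_I\sqrt s+\lambda_G$. The first-order conditions give $2\|MV\eta\|^2\le(\lambda_I\sqrt s+\lambda_G)\|\eta\|$. By (C.4), $\|\eta\|=O_p(T^{-1/2})$. Since $\log(2s)\lesssim\ell$, the claim on signs follows. ∎

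**Proof of Theorem 5.** Substituting $e_{t-1}=y_{t-1}-\beta'\bar x_{t-2}-\vartheta x_{0,t-2}$ shows that (7) has the form (3), with $p=1$ and $\Sigma=I$. Its impulse responses are bounded, and constant from lag three on. The conditional equation is
$$\Delta y_t=-y_{t-1}+\vartheta x_{0,t-1}+\beta'\bar x_{t-1}+e_t .$$
So $s=N=s_\delta+2$, and $\gamma_{\min}=\min(\vartheta,s_\delta^{-1/2})$ exceeds $T^{-1/2}$ by a positive power of $T$. The non-zero singular values of $C$ are at least one. All stated conditions follow.

Let $Q$ project on the regressors $(\bar x_{t-1},1,t)$. Replace the regressor $y_{t-1}$ by
$$u_{1,t}=y_{t-1}-\beta'\bar x_{t-1}=e_{t-1}+\vartheta x_{0,t-2}-\beta'\Delta\bar x_{t-1}.$$
This does not change the coefficient of $u_{2,t}=x_{0,t-1}=e_{t-2}+\epsilon_{0,t-1}$. With $U=(u_1,u_2)$, the error $\hat\vartheta^{\mathrm{OLS}}-\vartheta$ is the second element of $[U'(I-Q)U]^{-1}U'(I-Q)e$.

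The rows of $U$ have covariance matrix $\operatorname{diag}(2+2\vartheta^2,2)$ and are uncorrelated with $e_t$. By Lemma B.1(1) and (4), for some $\varepsilon>0$,
$$T^{-1}U'(I-Q)U=2I+O_p(T^{-\varepsilon}),\qquad u_1'(I-Q)e=O_p(s_\delta\log T),\qquad u_2'e=O_p(\sqrt T).$$

It remains to evaluate $u_2'Qe$. The matrix $Q$ is independent of the sequences $e_t$ and $\epsilon_{0,t}$. Given $Q$, the variable $u_2'Qe$ is a Gaussian quadratic form with variance $\lesssim\operatorname{tr}Q=s_\delta+2$. Its mean is
$$\sum_{t=3}^TQ_{t,t-2}=\sum_f\sum_{t=3}^Tf_tf_{t-2},$$
where $f$ runs over an orthonormal basis of the range of $Q$.

By Lemma B.1(3), $\|\Delta f\|=o_p(1)$ uniformly over this basis. Also $\max_tf_t^2\le T^{-1}+2\|\Delta f\|$. Each inner sum therefore equals
$$1-f_1^2-f_2^2-\sum_{t=3}^Tf_t(f_t-f_{t-2})=1+o_p(1),$$
uniformly in $f$. Since $\sqrt T=o(s_\delta)$, we obtain $u_2'(I-Q)e=-s_\delta(1+o_p(1))$. Consequently,
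$$\hat\vartheta^{\mathrm{OLS}}-\vartheta=-\frac{s_\delta}{2T}(1+o_p(1))=-2\vartheta(1+o_p(1)).\qquad∎$$
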